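\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{exmp}[thm]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\hO}{\widehat\Omega}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\title{Kernel Treatment Effects under Arbitrary Adaptive Policies\\ via Look-Ahead Normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

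\begin{document}
\maketitle

\begin{abstract}
Zenati, Bozkurt and Gretton test for distributional treatment effects in an adaptive experiment by dividing each projected kernel score by a standard deviation estimated from earlier rounds. Their Gaussian limit needs an entropy bound on the logging policies, a convergence rate for the outcome model, a nondegeneracy condition, and an exploration floor $t^{-\alpha}$ with $\alpha$ below a threshold smaller than $1/3$. We normalize each score with the rounds that come \emph{after} it. The resulting statistic is not a martingale, but it is exactly centered under the null and close in mean square to the oracle statistic that knows every conditional variance. Neither the entropy bound nor convergence of the outcome model is needed. The Gaussian limit holds for all $\alpha<1/2$, which is the exact range for the oracle. With a small randomization it holds uniformly for all $\alpha<1$ without any nondegeneracy condition, and the test attains the minimax separation rate. We also prove that no weights computed from the past can approximate the oracle in this generality, and that all such weights can lose a polynomial factor in signal-to-noise ratio.
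\end{abstract}

\section{INTRODUCTION}

A contextual bandit revises its assignment rule as outcomes arrive. The conditional variance of an inverse-propensity score is then random and changes from round to round, and a studentized average of scores can have a non-Gaussian limit \citep{bk25}. The usual repair divides each score by an estimate of its conditional standard deviation. The estimate is made \emph{predictable}, that is, a function of earlier rounds only, so that the normalized scores still form a martingale.

\citet{zbg} carried this approach from means to entire outcome distributions. Their statistic, ADR-KTE, projects doubly robust scores in a reproducing kernel Hilbert space (RKHS) onto a witness learned from a pilot fold. Their main result, Theorem~4.4, gives a standard normal null limit when the kernel and the outcome model are bounded and four further conditions hold:
\begin{enumerate}[label=(C\arabic*),nosep]
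\item the logging policies lie in a class with bracketing entropy $O(\delta^{-p})$ at scale $\delta$;
\item the outcome model converges to a fixed limit at rate $t^{-\beta}$;
\item the propensities are at least $c_\pi t^{-\alpha}$, where $\alpha<\min\{1/(3+p),\,1/(1+2p),\,\beta\}$;
\item the conditional standard deviation exceeds $2n^{-\rho}$ in all but an $o_p(1)$ fraction of the $n$ inferential rounds, for a sufficiently small $\rho\in(0,(1-3\alpha)/4)$.
\end{enumerate}

Conditions (C1)--(C3) come from variance estimation. The current policy was fitted to the past, and it is evaluated on that same past. Later rounds do not have this defect, since their contexts and outcomes are fresh draws for every earlier policy. They have a different one. Later policies react to the current outcome, so a weight built from later rounds depends on the score it multiplies. We show that this dependence is harmless for a suitable weight that is affine in each later importance-weighted observation.

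Our contributions are the following. \textit{i)} We bound, in finite samples, the distance from this look-ahead statistic to the oracle statistic and to the normal law, for arbitrary policies above a known floor and arbitrary bounded outcome models (Theorem~\ref{thm:main}). \textit{ii)} This removes (C1) and (C2), and relaxes (C3) to $\alpha<1/2$, which is sharp for the oracle. A randomized version also removes (C4) and allows every $\alpha<1$. Under (C1)--(C4) the statistic is asymptotically equivalent to ADR-KTE (Corollary~\ref{cor:regimes}). \textit{iii)} The construction extends to matrix weights, which yields an RKHS-valued Gaussian limit with known covariance (Corollary~\ref{cor:rkhs}). \textit{iv)} We show that no predictable weights achieve the oracle approximation (Theorem~\ref{thm:predictable}). \textit{v)} We strengthen consistency against fixed alternatives to the minimax separation rate (Theorem~\ref{thm:power}). A change of statistic is unavoidable: without (C1), ADR-KTE can be invalid even when propensities are bounded below (Example~\ref{ex:memory}).

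Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} fixes the model. Section~\ref{sec:test} defines the statistic and states the null theorem. Section~\ref{sec:weights} analyzes the weights, Section~\ref{sec:power} treats computation and power, and Section~\ref{sec:discussion} lists limitations. All proofs are in the appendix.

\section{RELATED WORKS}\label{sec:related}

\citet{muandet} compared interventional distributions through the kernel distance of \citet{gretton}. For independent data, \citet{martinez} gave a doubly robust test with a Gaussian limit. The closest work to ours is \citet{zbg}, from which we take the setting, the scores and the pilot witness.

Inverse-standard-deviation weighting was used by \citet{luedtke} and developed for bandits by \citet{hadad}. Conditions (C1)--(C3) originate with \citet{cadr}, whose importance-sampling identity for the conditional variance we also use. \citet{zhan} prove normality for $\alpha<1/2$ under stable propensities. Their contextual weights involve later policies through a normalizing sum, and are analyzed under stability with discrete contexts. \citet{guo} and \citet{shen} also rely on forms of stability. \citet{leiner} allow unstable policies and use predictable matrix weights, with propensities bounded below and consistently estimated variances. \citet{whitehouse} reach $\alpha<1$ for a different estimand, the value of policy improvement, using a predictable variance estimator and the structure of that contrast. Confidence sequences \citep{waudby} need no stability, but give conservative bounds in place of a limit law. We are not aware of an earlier feasible statistic shown to match the oracle for arbitrary policies.

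Several of our tools are borrowed. Products of unbiased estimates are a standard way to estimate nonlinear functions of a mean \citep{moka,chopin}. Our expansion is a martingale version of that of \citet{hoeffding}, and the linear maps in Lemma~\ref{lem:energy} are familiar from the analysis of least-mean-squares \citep{defossez}. \citet{rinaldo} add noise to avoid a degenerate variance. Our lower bound for predictable weights uses the secret-sharing scheme of \citet{shamir}, and is related in spirit to the impossibility results for risk estimation of \citet{gastpar}.

\section{PROBLEM STATEMENT}\label{sec:problem}

\subsection{Adaptive data collection setting}

We observe contexts, actions and outcomes $O_t=(X_t,A_t,Y_t)$ for $t=1,\dots,2n$, adapted to a filtration $(\cF_t)$. The action set $\cA$ is finite. The policy $\pi_t$ is an $\cF_{t-1}$-measurable function, known to the analyst. For $o=(x,b,y)$ write $\pi_t(o)=\pi_t(b\mid x)$, and let
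\[
Q(do)=P_X(dx)\,\#(db)\,P_{Y\mid X,A}(dy\mid x,b),
\]
where $\#$ is counting measure. The laws $P_X$ and $P_{Y\mid X,A}$ are unknown and the same in all rounds. Given $\cF_{t-1}$, the observation $O_t$ has law $\pi_t(o)\,Q(do)$. The two folds are $\cI_1=\{1,\dots,n\}$ and $\cI_2=\{n+1,\dots,2n\}$. Laws and policies may depend on $n$.

\begin{assum}[Exploration floor]\label{as:floor}
For a known $\eps=\eps_n\in(0,1/2]$, we have $\pi_t(b\mid x)\ge\eps$ for all $t\le 2n$ and all $b,x$.
\end{assum}

A floor $c_\pi t^{-\alpha}$ gives $\eps=c_\pi(2n)^{-\alpha}$. It suffices that the bound hold for $P_X$-almost every $x$, because the contexts $X_s$, $s\ge t$, almost surely avoid the exceptional set of $\pi_t$.

\subsection{Target estimand}

Let $k$ be a kernel on outcomes, with separable RKHS $\cH$ and measurable feature map $\phi$. Fix two actions $a\ne a'$ and put
\[
\eta(b)=\iint\phi(y)\,P_{Y\mid X,A}(dy\mid x,b)\,P_X(dx),\qquad
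\Psi=\eta(a)-\eta(a'),\qquad \tau=\|\Psi\|_{\cH}.
\]
Under consistency and sequential ignorability, $\tau$ is the kernel treatment effect. We test $H_0:\Psi=0$. For a characteristic kernel, $H_0$ says that the two interventional distributions are equal.

Let $\widehat\mu_{t-1}(b,x)\in\cH$ be any $\cF_{t-1}$-measurable outcome model.

\begin{assum}[Envelopes]\label{as:bounded}
For known constants $\kappa>0$ and $B_\mu\ge0$, we have $k(y,y)\le\kappa$ and $\|\widehat\mu_{t-1}(b,x)\|_\cH\le B_\mu$ for all $t,b,x,y$.
\end{assum}

Assumptions~\ref{as:floor} and~\ref{as:bounded} are in force throughout. Set
\[
B=\sqrt\kappa+3B_\mu,\qquad K=B^2/\eps^2 .
\]
The constant $B$ is fixed in asymptotic statements, and $c,C$ denote positive universal constants. The doubly robust score of round $t$, as a function of $o=(x,b,y)$, is
\[
\hat\phi_t(o)=\frac{\one\{b=a\}-\one\{b=a'\}}{\pi_t(b\mid x)}\bigl(\phi(y)-\widehat\mu_{t-1}(b,x)\bigr)+\widehat\mu_{t-1}(a,x)-\widehat\mu_{t-1}(a',x).
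\]

\subsection{Why normalization from the past can fail}\label{sec:fail}

The ADR-KTE statistic is $T_n=n^{-1/2}\sum_{t\in\cI_2}\langle w_n,\hat\phi_t(O_t)\rangle/\widetilde\sigma_t$. Here $w_n$ is a unit vector learned on $\cI_1$, and $\widetilde\sigma_t=\widehat\sigma_t\vee n^{-\rho}$. To obtain $\widehat\sigma_t^2$, one recomputes the scores of the rounds $n<s<t$ with the propensities of $\pi_t$, and estimates their first two moments with the weights $\pi_t(O_s)/\pi_s(O_s)$.

Our negative examples use the following \emph{binary model}. There are two actions, outcomes lie in $\{-1,1\}$, the kernel is $k(y,y')=yy'$, and $\widehat\mu_{t-1}=0$. In every context the outcome has mean $\theta/2$ under $a$ and $-\theta/2$ under $a'$, where $|\theta|\le1$. The kernel is characteristic, $\cH=\R$, $B=1$, $\Psi=\theta$, and
\begin{equation}\label{eq:binary}
\E[\hat\phi_t(O_t)^2\mid\cF_{t-1}]=\int\frac{P_X(dx)}{\pi_t(a\mid x)\,\pi_t(a'\mid x)}\ \ge 4 .
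\end{equation}

\begin{exmp}[A policy that memorizes]\label{ex:memory}
In the binary model take $\theta=0$ and uniform contexts on $[0,1]$, and fix $\eps<1/2$. Let $\pi_t(a\mid x)=1/2$ if $x\in\{X_1,\dots,X_{t-1}\}$, and $\pi_t(a\mid x)=\eps$ otherwise. For every $\rho\in(0,1/2)$,
\[
T_n\Rightarrow\cN\bigl(0,\{4\eps(1-\eps)\}^{-1}\bigr).
\]
For $\eps=0.05$, the one-sided test of nominal level $5\%$ has limiting size about $24\%$.
\end{exmp}

\section{LOOK-AHEAD TEST STATISTIC}\label{sec:test}

\subsection{Pilot witness and projected score}

Following \citet{zbg}, let $v_n=n^{-1}\sum_{t\in\cI_1}\hat\phi_t(O_t)$ and $w_n=v_n/\|v_n\|_\cH$. If $v_n=0$, let $w_n$ be a fixed unit vector.

We allow more general projections. For $t\in\cI_2$, let $W_t:\cH\to\R^d$ be any $\cF_{t-1}$-measurable linear map of norm at most one, and put
\[
\xi_t(o)=W_t\hat\phi_t(o),\qquad \xi_t=\xi_t(O_t).
\]
The \emph{witness test} is the case $d=1$ and $W_t=\langle w_n,\cdot\rangle$. The general case covers several witnesses, and witnesses that are updated in every round.

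\begin{lem}[Score identity and bounds]\label{lem:score}
For every $t$ we have $\|\hat\phi_t(o)\|_\cH\le B/\pi_t(o)$ and
\[
\E[\hat\phi_t(O_t)\mid\cF_{t-1}]=\Psi,\qquad
\E[\|\hat\phi_t(O_t)\|_\cH^2\mid\cF_{t-1}]\le 3B^2/\eps .
\]
\end{lem}

Fix a randomization level $\lambda\in[0,K]$. The choice $\lambda=0$ gives a nonrandomized statistic. Let $\zeta_t$ be uniform on $\{-1,1\}^d$, independent of the data and of the other signs, and include it in $\cF_t$. Define
\[
V_t=\E[\xi_t\xi_t^\top\mid\cF_{t-1}]+\lambda I,\qquad
Z_n^\circ=\frac1{\sqrt n}\sum_{t\in\cI_2}V_t^{-1/2}\bigl(\xi_t+\sqrt\lambda\,\zeta_t\bigr),
\]
with a pseudo-inverse if $V_t$ is singular. We call $Z_n^\circ$ the \emph{oracle statistic}. For the witness test with $\lambda=0$ and under $H_0$, it is ADR-KTE with the true conditional standard deviations.

\subsection{Look-ahead weights}

For $n<t<s\le 2n$, evaluate the score of round $t$ at the later observation $O_s$:
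\begin{equation}\label{eq:G}
G_{t,s}=\frac{\pi_t(O_s)}{\pi_s(O_s)}\,\xi_t(O_s)\xi_t(O_s)^\top+\lambda I .
\end{equation}
By Lemma~\ref{lem:score}, $0\preceq G_{t,s}\preceq 2KI$. Whatever the policy $\pi_s$ is, $\E[G_{t,s}\mid\cF_{s-1}]=V_t$.

One could average the $G_{t,s}$ and take an inverse square root. The bias of that weight depends on the later policies, and through them on $\xi_t$. We use a product instead. Let $m_t=2n-t$, $R=(4K)^{-1/2}$ and $c_m=\int_0^1(1-z^2)^m\,dz$, and define
\begin{equation}\label{eq:weight}
\hO_t=\frac1{c_{m_t}}\int_0^R(I-r^2G_{t,2n})\cdots(I-r^2G_{t,t+1})\,dr ,
\end{equation}
where an empty product equals $I$. Conditioning on $\cF_{2n-1},\cF_{2n-2},\dots,\cF_t$ in turn gives
\begin{equation}\label{eq:mean}
\E[\hO_t\mid\cF_t]=\overline\Omega_t:=\frac1{c_{m_t}}\int_0^R(I-r^2V_t)^{m_t}\,dr .
\end{equation}
The right side is $\cF_{t-1}$-measurable and involves no later policy. It approximates $V_t^{-1/2}$ with exponentially small relative error (Lemma~\ref{lem:mean}). The \emph{look-ahead statistic} is
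\begin{equation}\label{eq:stat}
Z_n=\frac1{\sqrt n}\sum_{t\in\cI_2}\hO_t\bigl(\xi_t+\sqrt\lambda\,\zeta_t\bigr).
\end{equation}

\subsection{Null asymptotic normality}

Let $\sigma_t^2$ be the smallest eigenvalue of $V_t$. With the convention $K/0=\infty$, put
\[
\ell_t=\min\Bigl\{1,\frac{K}{(m_t+1)\sigma_t^2}\Bigr\},\qquad
\Lambda_n=\frac1n\sum_{t\in\cI_2}\E\ell_t .
\]
For $N\ge1$ we have $n^{-1}\sum_{j=1}^n\min\{1,n/(jN)\}\le\int_0^1\min\{1,1/(xN)\}\,dx$. Hence
\begin{equation}\label{eq:Lambda}
\Lambda_n\le\frac{1+\log N}{N}+\frac1n\sum_{t\in\cI_2}\Prob\bigl(n\sigma_t^2<KN\bigr).
\end{equation}

\begin{thm}[Null normality under arbitrary policies]\label{thm:main}
Suppose that Assumptions~\ref{as:floor} and~\ref{as:bounded} and $H_0$ hold. For all $n,d\ge1$ and $\lambda\in[0,K]$,
\[
\E Z_n=0,\qquad \E|Z_n-Z_n^\circ|^2\le 441\,d^2\Lambda_n,
\]
and, with $\Phi$ the standard normal distribution function,
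\[
\sup_{|h|=1}\ \sup_{x\in\R}\ \bigl|\Prob(h^\top Z_n\le x)-\Phi(x)\bigr|\le C\,(d^2\Lambda_n)^{1/5}.
\]
\end{thm}

The next corollary makes the comparison with \citet[Theorem~4.4]{zbg} explicit.

\begin{cor}[Range of validity]\label{cor:regimes}
Consider the witness test under $H_0$, with $\eps=c_\pi(2n)^{-\alpha}$ and $0\le\alpha<1$. Write $\sigma_{0,t}^2=\Var(\xi_t\mid\cF_{t-1})$.
\begin{enumerate}[label=(\roman*)]
\item Let $\lambda=KN_n/n$, where $1\le N_n\le n\eps$ and $N_n\to\infty$. Uniformly over all null laws, policies and outcome models,
\[
\sup_x|\Prob(Z_n\le x)-\Phi(x)|\le C\Bigl(\frac{1+\log N_n}{N_n}\Bigr)^{1/5}\longrightarrow0 .
\]
\item Let $\lambda=0$. Then $Z_n-Z_n^\circ\to0$ in $L_2$ and $Z_n\Rightarrow\cN(0,1)$, provided that
\begin{equation}\label{eq:cond}
\frac1n\sum_{t\in\cI_2}\Prob\bigl(n\eps^2\sigma_{0,t}^2\le M\bigr)\longrightarrow0\quad\text{for every }M<\infty .
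\end{equation}
Each of the following implies \eqref{eq:cond}:
\begin{enumerate}[label=(\alph*),nosep]
\item $\alpha<1/2$, and $n^{-1}\sum_{t\in\cI_2}\one\{\sigma_{0,t}\le2n^{-\rho}\}\to_p0$ for some $\rho<1/2-\alpha$;
\item $\min_{b\in\{a,a'\}}\pi_t(b\mid x)\le C_0\eps$ for a constant $C_0$, all $t\in\cI_2$ and all $x$, and $n\eps s_n^2\to_p\infty$. Here $s_n^2=\int\min_{b\in\{a,a'\}}\Var(w_n(Y)\mid X=x,A=b)\,P_X(dx)$, computed with $w_n$ held fixed.
\end{enumerate}
\item Suppose that (a) holds and that $n^{-1}\sum_{t\in\cI_2}|\sigma_{0,t}^2/\widetilde\sigma_t^2-1|\to_p0$. Then $Z_n-T_n\to_p0$, both for $\lambda=0$ and for $\lambda=K(\log n)/n$.
\end{enumerate}
\end{cor}

Conditions (C3) and (C4) imply (a), because $(1-3\alpha)/4<1/2-\alpha$. The other hypothesis of (iii) is the conclusion of \citet[Corollary~5.5]{zbg}. Thus the single choice $\lambda=K(\log n)/n$ is valid for every $\alpha<1$ with none of (C1)--(C4), and it agrees asymptotically with ADR-KTE under the hypotheses of their theorem. Case (b) covers $\eps$-greedy designs with exploration of order $t^{-\alpha}$ and any reward learner, for every $\alpha<1$ and without randomization.

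\citet[Appendix~C]{zbg} observe that scalar weights cannot stabilize a covariance operator whose directions change over time, and they leave RKHS-valued stabilization open. Matrix weights give one such result.

\begin{cor}[An RKHS-valued limit]\label{cor:rkhs}
Let $(e_j)_{j\ge1}$ be an orthonormal basis of $\cH$, and let $\varrho_j>0$ be summable. Take $W_tf=(\langle e_j,f\rangle)_{j\le d_n}$, where $d_n\to\infty$ and $d_n^2\Lambda_n\to0$. Under $H_0$,
\[
\sum_{j\le d_n}\sqrt{\varrho_j}\,Z_{n,j}\,e_j\ \Rightarrow\ \cN\Bigl(0,\sum_{j\ge1}\varrho_j\,e_j\otimes e_j\Bigr)\quad\text{in }\cH .
\]
With $\lambda$ as in Corollary~\ref{cor:regimes}(i), the condition on $\Lambda_n$ holds if $d_n^2\log N_n=o(N_n)$. With $\lambda=0$, it holds if $n\eps^2\to\infty$, the operator $\Sigma=\int\Cov(\phi(Y)\mid X=x,A=a)P_X(dx)$ is fixed and injective, and $d_n$ grows slowly enough.
\end{cor}

Condition \eqref{eq:cond} cannot be weakened in terms of $\eps$ and a lower bound on the variance, even if all variances are known.

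\begin{prop}[Sharpness]\label{prop:sharp}
Let $1\le\nu_n\le1/\eps_n$ and $\liminf n\eps_n^2\nu_n<\infty$. In the binary model with $\theta=0$ and $\lambda=0$, there are nonadaptive designs with floor $\eps_n$ and $\sigma_{0,t}^2\ge\nu_n$ for which $Z_n^\circ$ does not converge to $\cN(0,1)$. With $\nu_n=1$, this applies to every $\alpha\ge1/2$.
\end{prop}

\section{CONDITIONAL STANDARD DEVIATION ESTIMATION}\label{sec:weights}

\subsection{Oracle approximation by look-ahead weights}

The following estimate is the core of the paper. It holds under the null and under alternatives. It says that the errors of the weights add up as if they were orthogonal, although all weights use the same later data.

\begin{thm}[Oracle approximation]\label{thm:oracle}
For $t\in\cI_2$, let $U_t\in\R^d$ be bounded and $\cF_t$-measurable, with $\E[U_t\mid\cF_{t-1}]=0$ and $\E[U_tU_t^\top\mid\cF_{t-1}]\preceq V_t$. Then
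\[
\E\Bigl|\frac1{\sqrt n}\sum_{t\in\cI_2}\bigl(\hO_t-V_t^{-1/2}\bigr)U_t\Bigr|^2\le441\,d^2\Lambda_n .
\]
\end{thm}

The proof, in Appendix~\ref{app:oracle}, expands \eqref{eq:weight} into iterated martingale sums and removes their time indices from last to first. Each later policy enters only through the bound $1/\pi_s\le1/\eps$, so no uniform law of large numbers is used.

\subsection{Predictable weights cannot do the same}

Example~\ref{ex:memory} defeats one estimator. The next theorem covers every predictable weighting, including those that do not try to estimate a variance.

\begin{thm}[Lower bound for predictable weights]\label{thm:predictable}
Consider the binary model with $W_t=1$, $\lambda=0$ and $n^{-1/2}\le\eps\le1/32$. There exist a finite context space, a logging algorithm with floor $\eps$, and a prior on $P_X$ with the following property. Let $\overline\E$ denote expectation over the prior and the data. Let each $\omega_t$ be a real function of $O_1,\dots,O_{t-1}$, chosen with full knowledge of the algorithm, the prior and $\theta$. Then
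\begin{align}
\overline\E\Bigl(n^{-1/2}\sum_{t\in\cI_2}\omega_t\xi_t-Z_n^\circ\Bigr)^2&\ge\frac1{20}\qquad\text{if }\theta=0,\label{eq:lb1}\\
\Bigl(\overline\E\sum_{t\in\cI_2}\omega_t\Bigr)^2&\le8n\eps\ \overline\E\Bigl(\sum_{t\in\cI_2}\omega_t(\xi_t-\theta)\Bigr)^2.\label{eq:lb2}
\end{align}
In the same experiment, the look-ahead weights make the left side of \eqref{eq:lb1} at most $441(1+\log N)/N$, where $N=4n\eps^2$. They also satisfy
\begin{equation}\label{eq:lb3}
\Bigl(\overline\E\sum_{t\in\cI_2}\hO_t\Bigr)^2\ge cn\ \overline\E\Bigl(\sum_{t\in\cI_2}\hO_t(\xi_t-\theta)\Bigr)^2 .
\end{equation}
\end{thm}

A weighted sum splits into the signal $\theta\sum_t\omega_t$ and the noise $\sum_t\omega_t(\xi_t-\theta)$. By \eqref{eq:lb2}, the ratio of mean signal to root-mean-square noise is at most $|\theta|\sqrt{8n\eps}$ for all predictable weights. By \eqref{eq:lb3}, it is at least $|\theta|\sqrt{cn}$ for look-ahead weights. For $\eps\asymp n^{-\alpha}$ with $0<\alpha<1/2$, the gain is of order at least $n^{\alpha/2}$.

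\section{PRACTICAL PROCEDURE AND POWER}\label{sec:power}

\subsection{The look-ahead KTE test}

The witness test at level $\gamma\in(0,1)$ has three steps.
\begin{enumerate}[nosep]
\item Compute $w_n$ on $\cI_1$, and choose $\lambda$ as in Corollary~\ref{cor:regimes}.
\item For each $t\in\cI_2$, compute the numbers \eqref{eq:G} and the weight \eqref{eq:weight}.
\item Reject $H_0$ if $Z_n>z_{1-\gamma}:=\Phi^{-1}(1-\gamma)$.
\end{enumerate}
By Theorem~\ref{thm:main}, the size is within $C\Lambda_n^{1/5}$ of $\gamma$. The integrand in \eqref{eq:weight} is a polynomial of degree at most $2m_t$, so Gauss--Legendre quadrature with $m_t+1$ nodes is exact. The total cost is $O(n^2)$ score evaluations and $O(n^3)$ arithmetic operations. The test uses the same $2n$ rounds as ADR-KTE. That test needs $\pi_t(\cdot\mid X_s)$ for $s\le t$, whereas ours needs it for $s\ge t$.

\subsection{Power and minimax separation}

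\begin{thm}[Uniform power]\label{thm:power}
Consider the witness test with $0\le\lambda\le B^2/\eps$, which includes the choices in Corollary~\ref{cor:regimes}. There is a constant $C_\gamma$, depending only on $\gamma$, such that for every law with $\tau>0$, all policies and all outcome models,
\[
\Prob(Z_n\le z_{1-\gamma})\le\frac{C_\gamma B}{\tau\sqrt{n\eps}} .
\]
\end{thm}

\begin{prop}[Matching lower bound]\label{prop:minimax}
Let $\cA=\{a,a'\}$ and $\pi_t(a\mid x)=p_t$, with $p_t$ deterministic. For distinct outcomes $y_0,y_1$ and $0<\delta\le1/2$, there are a null law and an alternative with $\tau=\delta\|\phi(y_1)-\phi(y_0)\|_\cH$ under which the rejection probabilities of any test differ by at most $\delta\,(2\sum_{t\le2n}p_t)^{1/2}$.
\end{prop}

For $p_t=\eps$, and for $p_t=c_\pi t^{-\alpha}$ with $\alpha<1$, the sum is of order $n\eps$. So the minimax separation rate in $\tau$ over designs with the given floor is $(n\eps)^{-1/2}$. The test of Corollary~\ref{cor:regimes}(i) attains it, with size tending uniformly to $\gamma$.

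\section{DISCUSSION}\label{sec:discussion}

Once an experiment has ended, variance-stabilizing weights need not be predictable. Using later rounds removes the conditions on policy complexity and on convergence of the outcome model. By Theorem~\ref{thm:predictable}, it also achieves an oracle approximation that predictable weights cannot.

The method has limitations. It is a fixed-horizon procedure. It needs numerical values for $\eps$ and $B$, and loose values weaken the bounds. Like ADR-KTE, it relies on a stationary environment and on stored policies. Uniform validity for all $\alpha<1$ uses auxiliary randomness. We do not claim that the exponent $1/5$, the factor $d^2$ or the constants are optimal, and we have not studied finite-sample behavior by simulation.

\appendix
\section*{APPENDIX}

Appendix~\ref{app:background} states the external results we use. Appendix~\ref{app:test} proves the results of Sections~\ref{sec:problem} and~\ref{sec:test}, given Theorem~\ref{thm:oracle}. Appendix~\ref{app:oracle} proves that theorem, using only Lemma~\ref{lem:score} from Appendix~\ref{app:test}. Appendix~\ref{app:predictable} proves Theorem~\ref{thm:predictable}, and Appendix~\ref{app:power} treats power. Unless stated otherwise, sums over $t$ run over $\cI_2$.

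\section{BACKGROUND}\label{app:background}

Let $(M_t)$ be finitely many real square-integrable martingale differences, and let $\Gamma=\sum_t\E[M_t^2\mid\cF_{t-1}]$. Theorem~1 of \citet{haeusler}, with his $\delta=1$, states that
\begin{equation}\label{eq:haeusler}
\sup_x\Bigl|\Prob\Bigl(\sum_tM_t\le x\Bigr)-\Phi(x)\Bigr|\le C\Bigl(\sum_t\E M_t^4+\E(\Gamma-1)^2\Bigr)^{1/5}.
\end{equation}
Lenglart's inequality gives $\Prob(|\sum_tM_t|>u)\le v/u^2+\Prob(\Gamma>v)$ for $u,v>0$. So in a triangular array, $\Gamma\to_p0$ implies $\sum_tM_t\to_p0$.

We also use Feller's converse to the Lindeberg theorem. If the rows of an array are independent and centered, their variances sum to one, the largest variance tends to zero, and the row sums converge to $\cN(0,1)$, then Lindeberg's condition holds.

\section{PROOFS FOR THE LOOK-AHEAD TEST}\label{app:test}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
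The triangle inequality gives $\|\hat\phi_t(o)\|\le(\sqrt\kappa+B_\mu)/\pi_t(o)+2B_\mu\le B/\pi_t(o)$. When $\hat\phi_t$ is integrated against $\pi_t\,dQ$, the terms in $\widehat\mu_{t-1}$ cancel and $\Psi$ remains. Each of $a,a'$ contributes at most $B^2/\eps$ to $\int\|\hat\phi_t\|^2\pi_t\,dQ$. For the other actions $\|\hat\phi_t\|\le B$, so together they contribute at most $B^2$.
\end{proof}

\subsection{Proof of the null theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under $H_0$, the vector $U_t=\xi_t+\sqrt\lambda\zeta_t$ has conditional mean zero and conditional covariance $V_t$. Also $|U_t|^2\le(\sqrt K+\sqrt{dK})^2\le4dK$. By \eqref{eq:mean}, $\E[\hO_tU_t]=\E[\overline\Omega_tU_t]=0$. The mean-square bound is Theorem~\ref{thm:oracle}.

For the last claim we may assume $d^2\Lambda_n\le1$. Fix a unit vector $h$. Let $E_t=\{n\sigma_t^2\ge K\}\in\cF_{t-1}$ and
\[
M_t=n^{-1/2}\one_{E_t}\,h^\top V_t^{-1/2}U_t .
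\]
Then $\E[M_t^2\mid\cF_{t-1}]=\one_{E_t}/n$. Since $m_t+1\le n$, we have $K/(n\sigma_t^2)\le\ell_t$ on $E_t$ and $\ell_t=1$ off $E_t$. Hence $M_t^2\le4d\ell_t$, and $\sum_t\E M_t^4\le4d\Lambda_n$. Moreover $1-\Gamma=n^{-1}\sum_t\one_{E_t^c}$ lies in $[0,1]$ and has mean at most $\Lambda_n$. By \eqref{eq:haeusler}, $\sum_tM_t$ is within Kolmogorov distance $C(d\Lambda_n)^{1/5}$ of $\cN(0,1)$.

Martingale orthogonality gives $\E(h^\top Z_n^\circ-\sum_tM_t)^2\le n^{-1}\sum_t\Prob(E_t^c)\le\Lambda_n$. Therefore $\E(h^\top Z_n-\sum_tM_t)^2\le484\,d^2\Lambda_n$. For any $u>0$, adding this remainder increases the Kolmogorov distance by at most $u+484\,d^2\Lambda_n/u^2$, by Chebyshev's inequality and the Lipschitz continuity of $\Phi$. Take $u=(d^2\Lambda_n)^{1/3}$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
(i) We have $\lambda\le K\eps\le K$ and $n\sigma_t^2\ge n\lambda=KN_n$. Apply \eqref{eq:Lambda} with $N=N_n$.

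(ii) Here $\sigma_t=\sigma_{0,t}$. In \eqref{eq:Lambda}, let $n\to\infty$ and then $N\to\infty$. This shows that \eqref{eq:cond} implies $\Lambda_n\to0$, and Theorem~\ref{thm:main} applies. Under (a), condition \eqref{eq:cond} follows from $n^{1-2\rho}\eps^2\to\infty$ and bounded convergence. For (b), the law of total variance, conditioning on $(X_t,A_t)$, gives for each $\cF_{t-1}$-measurable $f\in\cH$
\begin{equation}\label{eq:total}
\Var\bigl(\langle f,\hat\phi_t(O_t)\rangle\mid\cF_{t-1}\bigr)\ge\int\sum_{b\in\{a,a'\}}\frac{\Var(f(Y)\mid X=x,A=b)}{\pi_t(b\mid x)}\,P_X(dx).
\end{equation}
With $f=w_n$ we get $n\eps^2\sigma_{0,t}^2\ge n\eps s_n^2/C_0$ for all $t\in\cI_2$.

(iii) Let $\lambda=0$. Then $T_n-Z_n^\circ$ is a martingale sum, and its predictable variation is at most
\[
\frac1n\sum_t\Bigl(\frac{\sigma_{0,t}}{\widetilde\sigma_t}-1\Bigr)^2\le\frac1n\sum_t\Bigl|\frac{\sigma_{0,t}^2}{\widetilde\sigma_t^2}-1\Bigr|\to_p0 .
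\]
Lenglart's inequality and (ii) give $Z_n-T_n\to_p0$.

Now let $\lambda=K(\log n)/n$. By \eqref{eq:Lambda} and Theorem~\ref{thm:main}, $Z_n$ differs from its own oracle by $o_p(1)$. It remains to compare the two oracles. If $\sigma_{0,t}>0$, the difference of their $t$-th summands has conditional second moment
\[
2-\frac{2\sigma_{0,t}}{(\sigma_{0,t}^2+\lambda)^{1/2}}\le\frac{2\lambda}{\sigma_{0,t}^2+\lambda}.
\]
If $\sigma_{0,t}=0$, this moment equals $1$, and the same bound holds. Under (a) we have $\lambda=o(n^{-2\rho})$, so the average of these bounds tends to zero in mean.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rkhs}]
By Theorem~\ref{thm:main} and the Cram\'er--Wold device, $(Z_{n,1},\dots,Z_{n,J})\Rightarrow\cN(0,I_J)$ for each fixed $J$. Also $\E Z_{n,j}^2\le2+882\,d_n^2\Lambda_n\le3$ for large $n$. The coordinates beyond $J$ therefore have expected squared norm at most $3\sum_{j>J}\varrho_j$, which tends to zero with $J$. These two facts give weak convergence in $\cH$.

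The first sufficient condition follows from \eqref{eq:Lambda}. For the second, \eqref{eq:total} shows that $V_t\succeq(\langle e_i,\Sigma e_j\rangle)_{i,j\le d}$, a fixed positive definite matrix. By \eqref{eq:Lambda}, $d^2\Lambda_n\to0$ for each fixed $d$, at a speed that does not depend on the policies. A diagonal argument gives $d_n$.
\end{proof}

\subsection{The two counterexamples}

\begin{proof}[Proof for Example~\ref{ex:memory}]
Almost surely no context repeats, so the observations are i.i.d.\ with propensity $\eps$. The witness is a sign, and the scores have variance $1/\{\eps(1-\eps)\}$. For $s<t$ we have $\pi_t(O_s)=1/2$. So the recomputed score is $\pm2Y_s$, and its weight is $1/(2\pi_s(O_s))$, which has mean one.

The sequence $(\widehat\sigma_{n+j})_j$ is thus distributed as an initial segment of one sequence that does not depend on $n$. By the strong law, that sequence converges to $2$ almost surely, and only finitely many of its terms are below $1$. Since $\widetilde\sigma_t^{-2}\le n^{2\rho}=o(n)$, we get $n^{-1}\sum_t(\widetilde\sigma_t^{-1}-1/2)^2\to_p0$. Lenglart's inequality gives $T_n=\frac12n^{-1/2}\sum_t\xi_t+o_p(1)$. The classical central limit theorem finishes the proof.
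\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let the contexts be uniform on $[0,1]$. For $t\in\cI_2$, let $\pi_t(a\mid x)=\eps$ if $x\le\eps\nu_n$. In all other cases let $\pi_t(a\mid x)=1/2$. The scores on $\cI_2$ are i.i.d.\ and symmetric. By \eqref{eq:binary} their variance is
\[
\sigma^2=\frac{\nu_n}{1-\eps}+4(1-\eps\nu_n)\in[\nu_n,6\nu_n].
\]
The event $\{X_t\le\eps\nu_n,\ A_t=a\}$ has probability $\eps^2\nu_n$, and on it $|\xi_t|=1/\eps$. It therefore carries at least one sixth of the variance. On this event $|\xi_t|/(\sigma\sqrt n)\ge(6n\eps^2\nu_n)^{-1/2}$, which stays away from zero along a subsequence. So Lindeberg's condition fails, and Feller's converse applies.
\end{proof}

\section{PROOF OF THE ORACLE APPROXIMATION THEOREM}\label{app:oracle}

\subsection{Iterated martingale sums}

All random functions below are jointly measurable. For a bounded function $f$ of $o$, put
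\[
D_sf=\frac{f(O_s)}{\pi_s(O_s)}-\int f\,dQ .
\]
If $f$ is $\cF_{s-1}$-measurable with values in $\R^d$, then
\begin{equation}\label{eq:D}
\E[D_sf\mid\cF_{s-1}]=0,\qquad
\E[|D_sf|^2\mid\cF_{s-1}]\le\int\frac{|f|^2}{\pi_s}\,dQ\le\frac1\eps\int|f|^2\,dQ .
\end{equation}
For $S=\{s_1<\dots<s_k\}$ and a function $f(o_1,\dots,o_k)$, let $D_Sf$ be the result of applying $D_{s_j}$ to the variable $o_j$, for $j=1,\dots,k$. For $S=\emptyset$, let $D_Sf=f$.

\begin{lem}\label{lem:iterated}
Fix $k\ge0$. For each $t\in\cI_2$ and each $S\subseteq\{t+1,\dots,2n\}$ of size $k$, let $f_{t,S}(o_1,\dots,o_k)\in\R^d$ be bounded and $\cF_t$-measurable. Suppose that $\E[f_{t,S}(o_1,\dots,o_k)\mid\cF_{t-1}]=0$ for all fixed arguments. Then
\[
\E\Bigl|\sum_{t,S}D_Sf_{t,S}\Bigr|^2\le\eps^{-k}\sum_{t,S}\E\int|f_{t,S}|^2\,dQ^{k}.
\]
\end{lem}

\begin{proof}
We use induction on $k$. For $k=0$ the claim is martingale orthogonality. For $k\ge1$, group the terms by $s=\max S$ and set
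\[
F_s(o)=\sum_{(t,S):\,\max S=s}D_{S\setminus\{s\}}f_{t,S}(\,\cdot\,,o).
\]
The function $F_s$ is $\cF_{s-1}$-measurable, and the sum in the lemma equals $\sum_sD_sF_s$. By \eqref{eq:D}, orthogonality and Fubini's theorem,
\[
\E\Bigl|\sum_sD_sF_s\Bigr|^2\le\frac1\eps\sum_s\int\E|F_s(o)|^2\,Q(do).
\]
For fixed $s$ and $o$, the variable $F_s(o)$ is a sum of the same form with $k-1$ in place of $k$, in which absent terms are zero. Apply the induction hypothesis to it, integrate over $o$, and sum over $s$.
\end{proof}

\subsection{Expansion of one weight}

Fix $t$ and write $m=m_t$, $V=V_t$ and $\sigma=\sigma_t$. Let $g(o)=\pi_t(o)\xi_t(o)\xi_t(o)^\top$. This function is $\cF_{t-1}$-measurable. Lemma~\ref{lem:score} and \eqref{eq:G} give
\begin{equation}\label{eq:g}
0\preceq g(o)\preceq K\eps I,\qquad \int g\,dQ\preceq V\preceq2KI,\qquad G_{t,s}=V+D_sg .
\end{equation}
For $0<r\le R$ put $L=I-r^2V$. Note that $r^2V\preceq I/2$.

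For $S=\{s_1<\dots<s_k\}\subseteq\{t+1,\dots,2n\}$, let $P_{t,S}(r;o_1,\dots,o_k)$ be the matrix product with factors indexed by $2n,\dots,t+1$ from left to right, defined as follows. The factor with index $s_j$ is $-r^2g(o_j)$, and every other factor is $L$. Put $\overline P_{t,S}=c_m^{-1}\int_0^RP_{t,S}(r;\cdot)\,dr$, which is bounded and $\cF_{t-1}$-measurable. Since $I-r^2G_{t,s}=L-r^2D_sg$, multiplying out \eqref{eq:weight} gives
\begin{equation}\label{eq:expansion}
\hO_t=\overline\Omega_t+\sum_{S\ne\emptyset}D_S\overline P_{t,S}.
\end{equation}
The next two lemmas bound the two parts. Both are deterministic given $\cF_{t-1}$. We write $\|\cdot\|_F$ for the Frobenius norm.

\begin{lem}\label{lem:mean}
On an eigenvector of $V$ with eigenvalue $\nu>0$, the matrix $\overline\Omega_t$ acts as $\nu^{-1/2}(1-\delta)$, where $0\le\delta\le\exp\{-(m+1)\nu/(8K)\}$. Consequently $\|(\overline\Omega_t-V^{-1/2})V^{1/2}\|_F^2\le2d\,\ell_t$.
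\end{lem}

\begin{proof}
Let $u=R^2\nu=\nu/(4K)\le1/2$. Substituting $z=r\sqrt\nu$ in \eqref{eq:mean} gives the stated form, with $\delta=c_m^{-1}\int_{\sqrt u}^1(1-z^2)^m\,dz$. Now substitute $z^2=u+(1-u)y^2$. Then $1-z^2=(1-u)(1-y^2)$ and $dz\le\sqrt{1-u}\,dy$. Hence $\delta\le(1-u)^{m+1/2}\le e^{-(m+1)u/2}$.

Since $e^{-x/4}\le2\min\{1,1/x\}$ for $x>0$, and $\nu\ge\sigma^2$, we get $\delta^2\le2\ell_t$. Zero eigenvalues contribute nothing to the Frobenius norm.
\end{proof}

\begin{lem}\label{lem:energy}
$\displaystyle\sum_{S\ne\emptyset}(2/\eps)^{|S|}\int\|\overline P_{t,S}V^{1/2}\|_F^2\,dQ^{|S|}\le19^2d^2\,\ell_t$.
\end{lem}

\begin{proof}
We may assume $m\ge1$. For $0<r\le R$, let $J(r)$ be the same sum with $P_{t,S}(r;\cdot)$ in place of $\overline P_{t,S}$.

\emph{Step 1: a formula for $J(r)$.} Equip the symmetric $d\times d$ matrices with the inner product $\langle M,M'\rangle=\Tr(MM')$. Define linear maps on this space by
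\[
\mathsf LM=LML,\qquad \mathsf GM=\frac{2r^4}{\eps}\int gMg\,dQ,\qquad \mathsf T=\mathsf L+\mathsf G .
\]
These maps are self-adjoint and preserve the order $\preceq$. Their eigenvalues are nonnegative, because $\langle M,HMH\rangle=\|H^{1/2}MH^{1/2}\|_F^2$ for $H\succeq0$.

We have $\|PV^{1/2}\|_F^2=\langle V,P^\top P\rangle$. Expanding $(\mathsf L+\mathsf G)^mI$ gives one term $(2/\eps)^{|S|}\int P_{t,S}^\top P_{t,S}\,dQ^{|S|}$ for each set $S$, and the empty set gives $\mathsf L^mI$. Therefore
\begin{equation}\label{eq:J}
J(r)=\langle V,(\mathsf T^m-\mathsf L^m)I\rangle=\sum_{j=0}^{m-1}\langle\mathsf G\mathsf L^jV,\ \mathsf T^{m-1-j}I\rangle .
\end{equation}
The second equality uses $\mathsf T^m-\mathsf L^m=\sum_{j=0}^{m-1}\mathsf L^j\mathsf G\,\mathsf T^{m-1-j}$.

\emph{Step 2: decay of $\mathsf T^i$.} By \eqref{eq:g}, $g^2\preceq K\eps g$. Since $r^2\le1/(4K)$, it follows that
\begin{equation}\label{eq:contract}
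\mathsf GI\preceq2r^4KV\preceq\tfrac12r^2V,\qquad \mathsf LI\preceq I-\tfrac32r^2V,\qquad \mathsf TI\preceq I-r^2V .
\end{equation}
Put $\mathsf p_i=\langle I,\mathsf T^iI\rangle$ and $\mathsf e_i=\langle V,\mathsf T^iI\rangle$. Both are nonnegative, since $\mathsf T^iI\succeq0$. The last inequality in \eqref{eq:contract} gives
\[
\mathsf p_i\le d\,e^{-r^2\sigma^2i},\qquad r^2\mathsf e_i\le\langle I-\mathsf TI,\mathsf T^iI\rangle=\mathsf p_i-\mathsf p_{i+1}.
\]
By the spectral theorem, $(\mathsf p_i)$ is a nonnegative combination of geometric sequences with nonnegative ratios. It is therefore convex, so $\mathsf p_i-\mathsf p_{i+1}$ is nonincreasing in $i$. Summing these differences from $\lceil i/2\rceil$ to $i$ gives $\frac{i+1}2(\mathsf p_i-\mathsf p_{i+1})\le\mathsf p_{\lceil i/2\rceil}$. We conclude that
\begin{equation}\label{eq:e}
\sum_{i\ge0}\mathsf e_i\le\frac d{r^2},\qquad \mathsf e_i\le\frac{2d}{r^2(i+1)}\,e^{-r^2\sigma^2i/2}.
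\end{equation}

\emph{Step 3: a bound on $J(r)$.} The matrix $\mathsf L^jV$ is positive semidefinite. Its trace is $\langle V,\mathsf L^jI\rangle\le\mathsf e_j$, because $\mathsf L^jI\preceq\mathsf T^jI$. Hence $\mathsf L^jV\preceq\mathsf e_jI$, and \eqref{eq:contract} gives $\mathsf G\mathsf L^jV\preceq2r^4K\mathsf e_jV$. By \eqref{eq:J},
\[
J(r)\le2r^4K\sum_{j=0}^{m-1}\mathsf e_j\,\mathsf e_{m-1-j}.
\]
In each product, one of the two indices is at least $(m-1)/2$. So \eqref{eq:e} and $r^2\sigma^2\le1/2$ give
\[
J(r)\le4r^4K\cdot\frac d{r^2}\cdot\frac{4d}{r^2(m+1)}\,e^{-r^2\sigma^2(m-1)/4}\le\frac{25Kd^2}{m+1}\,e^{-r^2\sigma^2(m+1)/4}.
\]

\emph{Step 4: integration over $r$.} Bernoulli's inequality gives
\[
c_m\ge\int_0^{(m+1)^{-1/2}}\bigl(1-(m+1)z^2\bigr)\,dz=\tfrac23(m+1)^{-1/2}.
\]
By Minkowski's integral inequality, the square root of the sum in the lemma is at most
\[
\frac1{c_m}\int_0^R\sqrt{J(r)}\,dr\le\frac{15}2\,d\sqrt K\,\min\Bigl\{R,\sqrt{\frac{2\pi}{(m+1)\sigma^2}}\Bigr\}\le19\,d\sqrt{\ell_t}.
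\]
The last step uses $R\sqrt K=1/2$ and $\frac{15}2\sqrt{2\pi}<19$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

By \eqref{eq:expansion}, $\sum_t(\hO_t-V_t^{-1/2})U_t$ is the finite sum $\sum_{k\ge0}\Xi_k$, where
\[
\Xi_0=\sum_t(\overline\Omega_t-V_t^{-1/2})U_t,\qquad
\Xi_k=\sum_t\sum_{|S|=k}D_S\bigl(\overline P_{t,S}U_t\bigr)\quad(k\ge1).
\]
For every $\cF_{t-1}$-measurable matrix $P$, the vector $PU_t$ has conditional mean zero, and $\E[|PU_t|^2\mid\cF_{t-1}]\le\|PV_t^{1/2}\|_F^2$. Orthogonality and Lemma~\ref{lem:mean} give $\E|\Xi_0|^2\le2d\,n\Lambda_n$.

For the other terms, we use the Cauchy--Schwarz inequality with $\sum_{k\ge1}2^{-k}=1$. We then apply Lemma~\ref{lem:iterated} with $f_{t,S}=\overline P_{t,S}U_t$, followed by Lemma~\ref{lem:energy}:
\[
\E\Bigl|\sum_{k\ge1}\Xi_k\Bigr|^2\le\sum_{k\ge1}2^k\,\E|\Xi_k|^2
\le\sum_t\E\sum_{S\ne\emptyset}(2/\eps)^{|S|}\int\|\overline P_{t,S}V_t^{1/2}\|_F^2\,dQ^{|S|}
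\le19^2d^2\,n\Lambda_n .
\]
The triangle inequality in $L_2$ and $\sqrt{2d}+19d\le21d$ complete the proof.\qed

\section{PROOF OF THE LOWER BOUND FOR PREDICTABLE WEIGHTS}\label{app:predictable}

\paragraph{The prior.} Let $q\ge4n^2$ be prime. Independently for each $t\in\cI_2$, draw a fair bit $\beta_t\in\{0,1\}$ and an independent uniform polynomial $h_t$ over $\mathbb F_q$ of degree at most $t-2$. Put $f_t(u)=\beta_tu^{t-1}+h_t(u)$. Given these polynomials, let $P_X$ be the law of
\[
\bigl(u,\,f_{n+1}(u),\dots,f_{2n}(u)\bigr),\qquad u\text{ uniform on }\mathbb F_q .
\]
We write a context as $x=(u,x_{n+1},\dots,x_{2n})$, and we let $u_s$ be the first coordinate of $X_s$.

\paragraph{The algorithm.} On $\cI_1$, assign both actions with probability $1/2$. For $t\in\cI_2$, let $E_t$ be the event that $u_1,\dots,u_{t-1}$ are distinct. Its probability is at least $1-2n^2/q\ge1/2$. Off $E_t$, let $\pi_t(a\mid x)=\eps$ for all $x$. On $E_t$, let $\widehat f_t$ be the polynomial of degree at most $t-2$ through the $t-1$ observed points $(u_s,f_t(u_s))$, and set
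\[
\pi_t(a\mid x)=\begin{cases}1/2,&x_t=\widehat f_t(u),\\ \eps,&\text{otherwise.}\end{cases}
\]
This rule uses only the observed contexts.

\paragraph{The variances.} On $E_t$ we have $f_t(u)-\widehat f_t(u)=\beta_t\prod_{s<t}(u-u_s)$. By \eqref{eq:binary}, on $E_t$ we have $V_t=4$ if $\beta_t=0$. If $\beta_t=1$, then $V_t$ equals the deterministic number
\[
\varsigma_t^2=\frac{4(t-1)}q+\Bigl(1-\frac{t-1}q\Bigr)\frac1{\eps(1-\eps)}\ge\frac1{2\eps}\ge16 .
\]
Off $E_t$ we have $V_t\ge1/\eps$.

\paragraph{The past does not reveal $\beta_t$.} The values of $h_t$ at any $t-1$ or fewer distinct points are independent and uniform. So, given $u_1,\dots,u_{t-1}$ and the other polynomials, the law of $(f_t(u_s))_{s<t}$ does not depend on $\beta_t$. The actions and outcomes before round $t$ are generated from $X_1,\dots,X_{t-1}$ by a mechanism that does not involve $P_X$. Hence $\beta_t$ is independent of $(O_1,\dots,O_{t-1})$ under the mixture.

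\paragraph{Predictable weights.} The sample space is finite, so the weights are bounded. Let $\theta=0$. Martingale orthogonality, applied for each $P_X$, shows that the left side of \eqref{eq:lb1} equals $n^{-1}\sum_t\overline\E(\omega_t\sqrt{V_t}-1)^2$. On $E_t$, the conditional mean of the $t$-th term given the past is
\[
\frac{(2\omega_t-1)^2+(\varsigma_t\omega_t-1)^2}2\ \ge\ \frac{(\varsigma_t-2)^2}{2(\varsigma_t^2+4)}\ \ge\ \frac1{10}.
\]
The first inequality minimizes over $\omega_t$, and the second uses $\varsigma_t\ge4$. Since $E_t$ has probability at least $1/2$, this proves \eqref{eq:lb1}.

For general $|\theta|\le1$, the conditional variance of $\xi_t$ given $P_X$ and the past is $V_t-\theta^2$. Given the past alone, this is at least $1/(2\eps)-1\ge1/(4\eps)$ with probability at least $1/2$. Therefore
\[
\overline\E\Bigl(\sum_t\omega_t(\xi_t-\theta)\Bigr)^2\ge\frac1{8\eps}\sum_t\overline\E\,\omega_t^2\ge\frac1{8n\eps}\Bigl(\overline\E\sum_t\omega_t\Bigr)^2,
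\]
which is \eqref{eq:lb2}.

\paragraph{Look-ahead weights.} Here $K=\eps^{-2}$ and $V_t\ge4$. So \eqref{eq:Lambda} gives $\Lambda_n\le(1+\log N)/N$ with $N=4n\eps^2$, and Theorem~\ref{thm:main} gives the stated approximation for every $P_X$.

Theorem~\ref{thm:oracle} with $U_t=\xi_t-\theta$, together with $\Lambda_n\le1$, gives $\overline\E(\sum_t\hO_t(\xi_t-\theta))^2\le22^2n$. All weights are positive. At least $n/2$ rounds have $m_t+1\ge n/2$, and in each of them $V_t=4$ with probability at least $1/4$. On that event, Lemma~\ref{lem:mean} and $n\eps^2\ge1$ give $\overline\Omega_t\ge(1-e^{-1/4})/2$. By \eqref{eq:mean}, $\overline\E\sum_t\hO_t\ge n(1-e^{-1/4})/16$. This proves \eqref{eq:lb3}.\qed

\section{PROOFS FOR POWER}\label{app:power}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $\Delta=\tau\sqrt{n\eps}/B$. By enlarging $C_\gamma$, we may assume $\Delta\ge\max\{2,(68z_{1-\gamma})^2\}$. Since $\tau\le2B$, this implies $n\eps\ge1$ and $n\ge2$. Let $\theta_n=\langle w_n,\Psi\rangle$ and $U_t=\xi_t+\sqrt\lambda\zeta_t-\theta_n$. Then
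\begin{equation}\label{eq:split}
Z_n=\frac1{\sqrt n}\sum_t\hO_tU_t+\frac{\theta_n}{\sqrt n}\sum_t\hO_t .
\end{equation}
The $U_t$ satisfy the hypotheses of Theorem~\ref{thm:oracle}. So the first term has $L_2$ norm at most $1+21\sqrt{\Lambda_n}\le22$.

\emph{The witness.} Lemma~\ref{lem:score} and orthogonality give $\E\|v_n-\Psi\|^2\le3B^2/(n\eps)$, as in \citet[Theorem~6.2]{zbg}. Thus $\|v_n-\Psi\|\le\tau/4$ with probability at least $1-48/\Delta^2$. On that event, $\theta_n\ge\|v_n\|-\|v_n-\Psi\|\ge\tau/2$.

\emph{The weights.} Let $H_t=4K+\sum_{s>t}G_{t,s}$, so that $H_t^{-1/2}\le R$. The factors in \eqref{eq:weight} lie in $[1/2,1]$, so their product is positive and at least $1-r^2H_t$. Also $c_m\le\int_0^\infty e^{-mz^2}dz\le m^{-1/2}$ for $m\ge1$. Integrating over $[0,H_t^{-1/2}]$ gives
\[
\hO_t\ge\tfrac23\sqrt{m_t/H_t}.
\]
Since $\E G_{t,s}=\E V_t\le4B^2/\eps$ and $n\eps\ge1$, we have $\E H_t\le8nB^2/\eps$.

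At least $n/2$ rounds have $m_t\ge n/4$. Let $\overline H$ be the average of $H_t$ over all such rounds. Jensen's inequality gives $n^{-1/2}\sum_t\hO_t\ge n/(6\overline H^{1/2})$. Markov's inequality gives $\overline H\le8\Delta nB^2/\eps$ with probability at least $1-1/\Delta$.

\emph{Conclusion.} When both events occur, the second term of \eqref{eq:split} is at least $\sqrt\Delta/(12\sqrt8)\ge\sqrt\Delta/34$. Since $z_{1-\gamma}\le\sqrt\Delta/68$, Chebyshev's inequality gives
\[
\Prob(Z_n\le z_{1-\gamma})\le\frac{48}{\Delta^2}+\frac1\Delta+\frac{(22\cdot68)^2}\Delta\le\frac C\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
This is the standard two-point argument. Under the null, let the outcome be uniform on $\{y_0,y_1\}$ for every context and action. Under the alternative, raise the probability of $y_1$ to $1/2+\delta$ when the action is $a$. Then $\Psi=\delta(\phi(y_1)-\phi(y_0))$. For one outcome under action $a$, the Kullback--Leibler divergence of the alternative from the null is at most the $\chi^2$ divergence, which is $4\delta^2$. By the chain rule, the divergence for the whole experiment is at most $4\delta^2\sum_{t\le2n}p_t$. Pinsker's inequality gives the claim.
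\end{proof}

\end{document}
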